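# The Price of Limiting Quay Crane Changes in Container Terminals: Exact Crane Thresholds under Unrestricted Waiting Room

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-variant quay crane assignment makes better berth plans possible, but it may change the cranes of a vessel many times during one stay. We determine how far such changes can be avoided by adding cranes. The cranes are identical and cannot cross, every berthed vessel needs between one and $\kappa$ of them, and idle cranes have unrestricted waiting room. Consider a berth plan with $V$ vessels that $K\ge2$ cranes can serve when changes are unlimited. We prove that $F(K)=2^{K+1}-2^{K+1-\mu}-\mu$ cranes, where $\mu=\min(\kappa,K)$, can serve it with at most one change of crane group per vessel. With one crane fewer, no bounded number of changes suffices in general. More precisely, we give explicit thresholds $K=N_1<\dots<N_K=F(K)$ such that, for fixed $K$ and a fleet of $N$ cranes with $N_d\le N<N_{d+1}$, the worst-case number of changes for the most disturbed vessel is $\Theta(V^{1/d})$. The results hold for every crane interference exponent in $(0,1]$, and the lower bounds remain valid when waiting room is limited.

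*Keywords:* Container terminal management; crane assignment; crane scheduling; worst-case analysis; resource augmentation.

---

## 1. Introduction

Quay cranes share one rail and cannot pass each other. Bringing a crane to an arriving vessel can therefore force other vessels to exchange their cranes, which interrupts their service. Every integrated model of berth allocation, quay crane assignment and scheduling (BACASP) has to decide how much of this it permits. Bierwirth and Meisel (2010, 2015) survey these models.

Three choices have been studied. In time-variant models, such as those of Park and Kim (2003) and Meisel and Bierwirth (2009), the assignment of a vessel may change repeatedly. In time-invariant models, such as those of Türkoğulları et al. (2014) and Correcher et al. (2019), a vessel keeps one crane group throughout its stay. Zhang et al. (2010) take a middle course and allow limited adjustments. As summarized by Türkoğulları et al. (2016), they let the number of cranes of a vessel change once.

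Türkoğulları et al. (2016) solve the time-variant BACASP exactly, with crane interference and setup costs. They also compare it with the time-invariant model on seven instances, where time-invariance raises the berthing cost by a factor of up to about 1.6. Altınel et al. (2019) study the complexity of the underlying noncrossing flow problem. On the time-invariant side, Türkoğulları et al. (2014) characterize when fixed crane groups exist. The obstruction is a chain of vessels, each overlapping the next in time and lying to its left, whose total demand exceeds the fleet. Such a chain can be arbitrarily long even if only two vessels are ever berthed together. We know of no earlier worst-case bound on the number of cranes when each vessel is allowed one change, or any other fixed positive number of changes.

Related questions arise outside port operations. In list labeling, ordered items receive increasing labels and the total number of relabelings is minimized online (Itai et al., 1981; Bulánek et al., 2015; Bender et al., 2024). It is folklore there that $2^K-1$ labels accommodate $K$ insertions without relabeling, by repeated halving. The same number appears below, although our plans are known in advance and contain arbitrarily many arrivals and departures. Doglegs in channel routing (Deutsch, 1976) and wiggles in storyline drawings (Dobler et al., 2025) play a role similar to crane changes.

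In this work we determine the worst-case trade-off between the size of the fleet and the number of changes per vessel, assuming that idle cranes have unrestricted waiting room. Our first result is an exact threshold. Suppose, for example, that every vessel needs exactly one crane. Then any plan for $K$ cranes can be served by $2^K-1$ cranes with one change per vessel, however long the horizon is. With $2^K-2$ cranes, some plans with $V$ vessels force $\Omega(V^{1/(K-1)})$ changes on one vessel. In the worst case, therefore, the first change makes the crane requirement finite, and no fixed number of further changes saves a single crane.

Our second result covers all fleets between $K$ and this threshold. For fixed $K$, the necessary number of changes falls through the orders $V,V^{1/2},\dots,V^{1/(K-1)}$, and we find the exact fleet size at which each fall occurs. Both results are proved for any limit on the number of cranes per vessel, with thresholds that depend on this limit.

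Section 2 formulates the problem. Sections 3 and 4 construct schedules with one change and with several changes, respectively. Section 5 gives the matching examples, and Section 6 combines the bounds. Section 7 concludes. The proofs of the propositions are in the Appendix.

## 2. Formulation of the Problem

We make five assumptions.

1. Time is divided into periods. Vessel $i$ occupies a fixed stretch of the quay during its *stay* $I_i$, a nonempty set of consecutive periods. Vessels berthed in the same period occupy disjoint stretches.
2. In every period of its stay, vessel $i$ is served by at least $\underline k_i$ and at most $\bar k_i$ cranes, where $1\le\underline k_i\le\bar k_i\le\kappa$.
3. In one period, $q$ cranes perform $q^\lambda$ units of work on a vessel, where $\lambda\in(0,1]$. Vessel $i$ requires $w_i$ units.
4. The cranes are identical, are numbered along the quay and cannot cross. Each can reach every vessel and serves at most one vessel per period. Relocations take place between periods.
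5. Any number of idle cranes can wait between neighboring vessels and at the ends of the quay.

Assumptions 1–4 follow Türkoğulları et al. (2016). Their flow formulation also gives capacities to the waiting areas, whereas the count of states in their Proposition 6 corresponds to Assumption 5. We need Assumption 5 only for the upper bounds, and Section 6 shows that it cannot be dropped from them.

We number the vessels in the order of the left ends of their berths, breaking ties arbitrarily. Of two vessels berthed together, the one with the smaller index is then on the left. An *event* is a boundary between periods at which some stay begins or ends.

A *$K$-plan* consists of the vessel data, berths and stays, together with integers $q_i(t)$ for $t\in I_i$, such that

$$
\underline k_i\le q_i(t)\le\bar k_i,\qquad \sum_{t\in I_i}q_i(t)^\lambda\ge w_i,\qquad \sum_{i:\,t\in I_i}q_i(t)\le K \tag{1}
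$$

for all vessels and periods. Under Assumption 2, every feasible solution of the master problem of Türkoğulları et al. (2016) with $K$ cranes is a $K$-plan.

An *$N$-schedule* for a plan gives each vessel $i$, in each period $t\in I_i$, a *group* $G_i(t)$ of consecutive cranes from $\{1,\dots,N\}$, such that

$$
\underline k_i\le|G_i(t)|\le\bar k_i,\qquad \sum_{t\in I_i}|G_i(t)|^\lambda\ge w_i, \tag{2}
$$

$$
\max G_i(t)<\min G_j(t)\qquad\text{for } i<j \text{ and } t\in I_i\cap I_j. \tag{3}
$$

A schedule keeps the berths and stays of the plan but may choose different crane numbers. Vessel $i$ has a *change* between $t$ and $t+1$ if both periods belong to $I_i$ and $G_i(t)\ne G_i(t+1)$. Exchanging cranes thus counts as a change even if their number stays the same.

Every $K$-plan has a $K$-schedule, obtained by packing groups of sizes $q_i(t)$ from the left in each period. For given $\kappa$ and $\lambda$, and for $N\ge K$, let $R(V,K,N)$ be the least $r$ such that every $K$-plan with at most $V$ vessels has an $N$-schedule with at most $r$ changes for each vessel. This is the quantity we study.

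Put $\gamma(K)=\min(\kappa,K)$ and define

$$
F(0)=0,\qquad F(K)=\gamma(K)+2F(K-1)\quad(K\ge1). \tag{4}
$$

The thresholds are defined by $N_0(K)=N_d(0)=0$ and

$$
N_d(K)=\max_{1\le k\le K}\bigl\{\min(\kappa k,K)+(k+1)\,N_{d-1}(K-k)\bigr\}\qquad(d,K\ge1). \tag{5}
$$

To interpret (5), think of $d$ time scales. On the longest one, $k$ vessels hold $\min(\kappa k,K)$ cranes and divide the quay into $k+1$ parts. If these vessels are to remain undisturbed, each part needs its own cranes for the traffic on the shorter scales.

**Proposition 1.** *The value $N_d(K)$ is nondecreasing in $d$. For $K\ge1$ and $\mu=\min(\kappa,K)$,*

$$
K=N_1(K)<N_2(K)<\dots<N_K(K)=F(K)=2^{K+1}-2^{K+1-\mu}-\mu .
$$

*If $\kappa=1$ and $d\ge1$, then $N_d(K)+1$ is the maximum of $\prod_{j=1}^d(k_j+1)$ over nonnegative integers $k_1,\dots,k_d$ with sum $K$.*

*Proof.* See the Appendix. □

## 3. Schedules with One Change per Vessel

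The construction divides time into windows and lets a vessel change its group when it passes from one window to the next. That vessel has then used its only change, so it must keep its group inside both windows. The following definitions record this obligation.

A *subplan* $(A,W)$ consists of a set $A$ of vessels and a window $W$ of consecutive periods. Its *load* is the maximum over $t\in W$ of $\sum_{i\in A:\,t\in I_i}q_i(t)$. A *service* of $(A,W)$ with $n$ cranes assigns groups $G_i(t)\subseteq\{1,\dots,n\}$ for $i\in A$ and $t\in I_i\cap W$, such that

- condition (3) holds and $q_i(t)\le|G_i(t)|\le\bar k_i$;
- each vessel has at most one change inside $W$, and every change occurs at an event.

A service is *left-rigid* if the vessels present in the first period of $W$ have no change inside $W$. It is *right-rigid* if the same holds for the last period, and *rigid* if it is both. Finally, let $D(0)=0$ and

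$$
D(K)=2\gamma(K)+3F(K-1)=2F(K)-F(K-1)\qquad(K\ge1). \tag{6}
$$

**Proposition 2.** *Under Assumptions 1–5, let $(A,W)$ be a subplan of load at most $K$.*

*(i) If a vessel of $A$ is present throughout $W$, there is a rigid service with $F(K)$ cranes.*

*(ii) There are a left-rigid service and a right-rigid service, each with $F(K)$ cranes.*

*(iii) If no vessel of $A$ is present in some period of $W$, there is a rigid service with $F(K)$ cranes.*

*(iv) There is a rigid service with $D(K)$ cranes.*

*(v) If $A$ is partitioned into $m\ge2$ possibly empty sets $A_1,\dots,A_m$, the subplans $(A_j,W)$ have rigid services whose numbers of cranes add up to at most $mF(K)$.*

*Proof.* See the Appendix. □

Statement (v) is what makes the bound exact. The bound $D(K)$ for a rigid service exceeds $F(K)$, but by (iii) the excess is needed only by a set of vessels that is never wholly absent. Such a set lowers the load of every other set, and the cranes saved there pay for the excess.

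Applying (ii) to all vessels and the whole horizon gives our first result.

**Proposition 3.** *Under Assumptions 1–5, every $K$-plan has an $F(K)$-schedule in which each vessel has at most one change. All changes occur at events, and $|G_i(t)|\ge q_i(t)$ for all $i$ and $t\in I_i$.*

*Proof.* See the Appendix. □

In particular, this schedule obeys constraints (11)–(12) of Türkoğulları et al. (2016), which confine changes in crane numbers to arrivals and departures.

## 4. Schedules with Fewer Cranes

We now construct schedules with $N_d(K)$ cranes. We use two standard tools: a hierarchy of intervals with few levels, as in range searching (Bentley and Maurer, 1980), and the wrap-around rule of McNaughton (1959).

The events divide the horizon into *elementary intervals*. Let $\Delta\le2V-1$ be the largest number of them in one stay, and put $b=\lceil\Delta^{1/d}\rceil$. The *blocks* of level 1 are the elementary intervals. For $e=2,\dots,d$, we form the blocks of level $e$ by merging consecutive runs of $b$ blocks of level $e-1$, which we call their children. The last run may be shorter.

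Suppose that $k$ vessels are present throughout a block $U$ of $h$ periods. We *balance* their crane numbers on $U$ as follows. Write

$$
\sum_{t\in U}q_i(t)=ha_i+\rho_i,\qquad a_i,\rho_i\in\mathbb Z,\quad 0\le\rho_i<h .
$$

Regard $U$ as a cycle. Starting at its first period, place runs of lengths $\rho_i$ one after another around the cycle. Set $q_i'(t)=a_i+1$ on the run of vessel $i$, and $q_i'(t)=a_i$ elsewhere.

---

**Algorithm 1:** Assign$(e,U,A,K')$

**Input:** a block $U$ of level $e$, and a set $A$ of vessels whose stays meet $U$, such that $(A,U)$ has load at most $K'$.

1. Let $i_1<\dots<i_k$ be the vessels of $A$ present throughout $U$. Balance their crane numbers on $U$.
2. Partition the other vessels of $A$ into $A_0,\dots,A_k$, where a vessel belongs to $A_j$ if its index exceeds exactly $j$ of $i_1,\dots,i_k$.
3. If $e>1$, then for every $j$ and every child $U'$ of $U$, call Assign$(e-1,U',A_j',K'-k)$. Here $A'_j$ consists of the vessels of $A_j$ whose stays meet $U'$.
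4. Put $n=N_{e-1}(K'-k)$. In each period $t\in U$, allocate from the left $n$ cranes to $A_0$, then $q'_{i_1}(t)$ cranes to $i_1$, then $n$ cranes to $A_1$, and so on, ending with $n$ cranes for $A_k$. Translate the groups found in Step 3 into the corresponding ranges.

---

We run Algorithm 1 on every block of level $d$, with $K'=K$ and with all vessels whose stays meet the block. Loads always refer to the original numbers $q_i(t)$.

**Proposition 4.** *Under Assumptions 1–5, for every $K$-plan and every $d\ge1$, this procedure gives an $N_d(K)$-schedule in which each vessel has at most $2d(K+1)(\lceil\Delta^{1/d}\rceil+1)$ changes.*

*Proof.* See the Appendix. □

For $\kappa=1$, balancing does nothing and all changes occur at events. For $\kappa\ge2$, these schedules may also have changes between events.

## 5. Worst-case Instances

Fix $r\ge0$. For $d,K\ge1$ we construct a $K$-plan $P(d,K)$ that needs $N_d(K)$ cranes if each vessel is allowed $r$ changes. Nesting many short jobs inside a long one is a familiar way to exhaust a budget of interruptions; see, for example, Alon et al. (2018). Here the short vessels visit every part of the quay in turn. The workloads are also chosen so that the long vessels can rarely do without their maximum number of cranes.

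Let $k$ attain the maximum in (5). Choose integers $g_1,\dots,g_k$ between 1 and $\kappa$ with sum $\min(\kappa k,K)$. All vessels are $\kappa$ berth sections long.

**Base case: $d=1$ or $k=K$.** The plan has one period and $k$ vessels berthed side by side. The $i$th has $\underline k_i=\bar k_i=q_i(1)=g_i$ and $w_i=g_i^\lambda$.

**Recursive case: $d\ge2$ and $k<K$.** Let $P'=P(d-1,K-k)$, and let $H'$ be its number of periods. Put

$$
h=(k+1)H',\qquad p=2k(r+1).
$$

The horizon consists of $p$ *rounds* of $2K^3h$ periods each. There are $k$ *long vessels*, which stay for the whole horizon. The $i$th of them has crane limits $1$ and $g_i$. Before, between and after the long vessels lie $k+1$ zones of the quay, each large enough for the berths of $P'$. Every round has two phases.

1. During the first $h$ periods, $k+1$ copies of $P'$ are carried out one after another, one in each zone. Each copy consists of new vessels. Every long vessel has one crane.
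2. During the rest of the round only the long vessels are present, and the $i$th has $g_i$ cranes.

The workload of the $i$th long vessel is exactly the work it receives, namely

$$
w_i=2K^3ph\,g_i^\lambda-ph\,(g_i^\lambda-1). \tag{7}
$$

**Proposition 5.** *$P(d,K)$ is a $K$-plan with at most $K\bigl(2K^2(r+1)\bigr)^{d-1}$ vessels and at most $N_d(K)$ distinct berths, and its crane numbers change only at events. Every $N$-schedule for it with at most $r$ changes per vessel has $N\ge N_d(K)$. This remains true if vessels may leave early once their workloads are complete.*

*Proof.* See the Appendix. □

The length of the quay does not depend on $r$. If we append $K$ free sections at its right end, packing the groups from the left respects the waiting capacities of Türkoğulları et al. (2016). Hence $P(d,K)$ is feasible with $K$ cranes in their model. Capacities can only remove competing schedules, so the lower bound holds in that model too.

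## 6. The Trade-off between Cranes and Changes

### 6.1. The Worst-case Number of Changes

**Theorem 1.** *Suppose that Assumptions 1–5 hold, with $K\ge2$, $\kappa\ge1$ and $\lambda\in(0,1]$.*

*(a) If $1\le d<K$ and $N_d(K)\le N<N_{d+1}(K)$, then*

$$
\left\lfloor\frac{(V/K)^{1/d}}{2K^2}\right\rfloor\;\le\;R(V,K,N)\;\le\;2d(K+1)\bigl((2V)^{1/d}+2\bigr).
$$

*In particular, $R(V,K,N)=\Theta(V^{1/d})$ for fixed $K$.*

*(b) If $N\ge F(K)$, then $R(V,K,N)\le1$, with equality when $V>N$.*

*Proof.* The upper bound in (a) follows from Proposition 4, since $\Delta<2V$. If the lower bound is positive, denote it by $r+1$. For this $r$, the plan $P(d+1,K)$ has at most $V$ vessels. By Proposition 5 it has no $N$-schedule with at most $r$ changes per vessel.

The upper bound in (b) is Proposition 3. For equality, use the chain obstruction of Türkoğulları et al. (2014). Take $N+1$ vessels at successive berths, each requiring exactly one crane, with $I_i=\{i,i+1\}$ and $w_i=2$. This is a 2-plan. Without changes, (3) forces the $N+1$ vessels to have strictly increasing cranes, which is impossible. □

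By Proposition 1, the theorem covers every $N\ge K$. Table 1 lists the thresholds for small $K$.

Table 1: The thresholds $N_1(K),\dots,N_K(K)$

| $K$ | $\kappa=1$ | $\kappa\ge K$ |
|---|---|---|
| 2 | 2, 3 | 2, 4 |
| 3 | 3, 5, 7 | 3, 7, 11 |
| 4 | 4, 8, 11, 15 | 4, 10, 18, 26 |
| 5 | 5, 11, 17, 23, 31 | 5, 14, 26, 41, 57 |
| 6 | 6, 15, 26, 35, 47, 63 | 6, 18, 36, 60, 88, 120 |

Consider, for instance, twelve cranes and vessels that need one crane each. If at most three vessels are ever berthed together, one change per vessel suffices. With at most four, five or six vessels together, the worst case is $\Theta(V^{1/3})$, $\Theta(V^{1/2})$ or $\Theta(V)$, respectively.

These effects do not show in the total number of changes. For $\kappa=1$, packing from the left causes at most $K$ changes per event, and hence at most $2K$ changes per vessel on average.

### 6.2. The Effect on the Berthing Cost

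The *berthing cost* of a BACASP solution is its cost of deviating from the desired positions, berthing late and departing late. This is the objective of Türkoğulları et al. (2016) with zero setup costs, which they use to compare the time-variant and time-invariant models. Let $Z(K)$ be its optimal value in their time-variant model with $K$ cranes. Let $Z_r(N)$ be its optimal value with $N$ cranes and at most $r$ changes per vessel, or $\infty$ if no solution exists. Berthing times and positions are optimized in both cases.

**Proposition 6.** *Suppose that Assumptions 1–5 hold, and let $K\ge1$ and $r\ge1$. If $N\ge F(K)$, then $Z_r(N)\le Z(K)$ for every instance. If $N<F(K)$, there is an instance with $Z(K)=0<Z_r(N)$.*

*Proof.* See the Appendix. □

Thus $F(K)$ is the smallest fleet with which a fixed limit on changes guarantees any finite ratio to the time-variant optimum with $K$ cranes. With that fleet, nothing is lost at all.

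### 6.3. The Role of Waiting Room

The upper bounds fail if idle cranes may wait only in free berth sections. Let every vessel need exactly one crane, and let one vessel occupy section 3 throughout the horizon. Let sections 1 and 2 be occupied alternately by one vessel of length two and by two vessels of length one. This is a 3-plan. No idle crane can wait to the left of the vessel at section 3, so that vessel is served alternately by cranes 2 and 3. It has $\Omega(V)$ changes however many cranes there are.

## 7. Conclusions

We have determined, under unrestricted waiting room, how many cranes are needed to carry out a time-variant berth plan with few changes per vessel. For every fixed $r\ge1$ the worst-case answer is exactly $F(K)$. For fixed $K$ and every smaller fleet of at least $K$ cranes, the necessary number of changes is determined up to a constant factor.

The worst-case plans combine very long and very short stays. Proposition 4 shows that many changes can be necessary only if some stay contains many events, so the examples should not be read as typical of terminal traffic. Three questions remain open. The first is the exact crane requirement when the ratio between the lengths of the stays is bounded. The second is whether the intermediate thresholds move for $\kappa\ge2$ when changes are confined to events. The third is how many changes $F(K)$ cranes need when arrivals and departures are not known in advance.

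## APPENDIX: Proofs of the Propositions

### Proof of Proposition 1

Monotonicity in $d$ follows from (5) by induction, starting from $N_0(K)=0\le N_1(K)$. Also $N_1(K)=\max_k\min(\kappa k,K)=K$.

Let $d\ge1$ and $2\le k\le K$, and put $c=\min(\kappa(k-1),K-1)\ge1$. Then $\gamma(K)+c\ge\min(\kappa k,K)$. Taking $k-1$ in the recursion for $N_d(K-1)$ gives $N_d(K-1)\ge c+kN_{d-1}(K-k)$. Since $2k\ge k+1$, we obtain

$$
\min(\kappa k,K)+(k+1)N_{d-1}(K-k)<\gamma(K)+2N_d(K-1). \tag{A.1}
$$

For $k=1$ the left side equals $\gamma(K)+2N_{d-1}(K-1)$, so (A.1) holds with $\le$. Consequently,

$$
N_d(K)\le\gamma(K)+2N_d(K-1)\le N_{d+1}(K), \tag{A.2}
$$

where the second inequality takes $k=1$ in (5).

By induction on $K$, the first inequality of (A.2) gives $N_d(K)\le F(K)$. Taking $k=1$ repeatedly gives $N_K(K)\ge F(K)$. Hence $N_K(K)=F(K)$.

We prove $N_d(K)<N_{d+1}(K)$ for $0\le d<K$ by induction on $d$. The case $d=0$ is clear. For $d\ge1$, the induction hypothesis gives $N_{d-1}(K-1)<N_d(K-1)$. Thus (A.1) is strict for $k=1$ as well, and so is the first inequality of (A.2).

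Unrolling (4) gives

$$
F(K)=\sum_{j=0}^{K-1}2^j\min(\kappa,K-j)=\sum_{s=1}^{\mu}\sum_{j=0}^{K-s}2^j=2^{K+1}-2^{K+1-\mu}-\mu .
$$

Finally, for $\kappa=1$, recursion (5) reads

$$
N_d(K)+1=\max_{1\le k\le K}(k+1)\bigl(N_{d-1}(K-k)+1\bigr).
$$

Unrolling it gives the product formula, because zero parts contribute a factor of one and increasing a part increases the product. □

### Proof of Proposition 2

We use three elementary operations.

*Serving one vessel.* In a subplan of load at most $K$, a single vessel $i$ can be served without changes by a fixed group of size $\max_{t\in I_i\cap W}q_i(t)$. This size is at most $\bar k_i$ and at most $\gamma(K)$.

*Placing side by side.* Suppose that all indices in $A_1$ are smaller than all indices in $A_2$. Services of $(A_1,W)$ and $(A_2,W)$ with $n_1$ and $n_2$ cranes give a service of $(A_1\cup A_2,W)$ with $n_1+n_2$ cranes, by shifting the second service by $n_1$. Rigidity is preserved.

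*Joining in time.* Let $W=[a,z]$, and suppose that the boundary between periods $x$ and $x+1$ of $W$ is an event. A right-rigid service on $[a,x]$ and a left-rigid service on $[x+1,z]$, each with $n$ cranes, together form a service on $W$ with $n$ cranes. Indeed, a vessel that meets both windows has no change inside either, so it changes at most once, at the event. Any other vessel has at most one change by assumption.

We prove the five statements together by induction on $K$. For $K=0$ no vessel is present, and they are trivial. They are also trivial for an empty window. Let $K\ge1$ and assume all five for $K-1$. We prove them for $K$ in the order stated, each for all subplans.

**(i)** Let vessel $u$ be present throughout $W$. Since $q_u(t)\ge1$, the other vessels have load at most $K-1$. Partition them into those with smaller and those with larger index than $u$. By (v) for $K-1$, these two sets have rigid services with at most $2F(K-1)$ cranes in total. Place a fixed group for $u$ between them. The result is rigid and uses at most $\gamma(K)+2F(K-1)=F(K)$ cranes.

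**(ii)** By symmetry in time, it suffices to construct a left-rigid service. We use a second induction, on the length of $W=[a,z]$. If no vessel of $A$ is present in period $a$, a left-rigid service on $[a+1,z]$ will do.

Otherwise, among the vessels of $A$ present in period $a$, choose one that stays longest, and let $x$ be its last period in $W$. If $x=z$, apply (i). If $x<z$, this vessel departs after period $x$, so that boundary is an event. By (i), $(A,[a,x])$ has a rigid service with $F(K)$ cranes. By the second induction, $(A,[x+1,z])$ has a left-rigid service with $F(K)$ cranes. Join them. Every vessel of $A$ present in period $a$ has left by the end of period $x$, so it has no change inside $W$.

**(iii)** Suppose that no vessel of $A$ is present in period $t\in[a,z]$. By (ii), take a left-rigid service on $[a,t-1]$ and a right-rigid service on $[t+1,z]$. No vessel of $A$ meets both windows, so together they form a rigid service with $F(K)$ cranes.

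**(iv)** Again we use induction on the length of $W=[a,z]$. Since $F(K)\le D(K)$, we may assume that neither (i) nor (iii) applies. Among the vessels of $A$ present in period $a$, let $u$ be one that stays longest, and let $x<z$ be its last period. Among those present in period $z$, let $v$ be one that arrives earliest, and let $y>a$ be its first period. Then $u\ne v$.

Suppose first that $x<y$. Join a rigid service on $[a,x]$, given by (i), to a rigid service on $[x+1,z]$, given by induction on the length. Each uses at most $D(K)$ cranes. The vessels present in period $a$ meet only the first window, and those present in period $z$ meet only the second. Hence the joined service is rigid.

Suppose now that $y\le x$. In every period of $W$ at least one of $u$ and $v$ is present, so $A\setminus\{u,v\}$ has load at most $K-1$. The indices $u$ and $v$ divide this set into three parts. By (v) for $K-1$, the parts have rigid services with at most $3F(K-1)$ cranes in total. Place these services and fixed groups for $u$ and $v$ side by side in the order of the indices. The result is rigid and uses at most $2\gamma(K)+3F(K-1)=D(K)$ cranes.

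**(v)** Call $A_j$ *full* if in every period of $W$ at least one of its vessels is present. If one set is full, every other set has load at most $K-1$. There are three cases.

- *No set is full.* By (iii), each set needs at most $F(K)$ cranes.
- *Exactly one set is full.* By (iv), that set needs at most $D(K)$ cranes. By (iii) for $K-1$, each other set needs at most $F(K-1)$. By (6), the total is at most
$$
D(K)+(m-1)F(K-1)=2F(K)+(m-2)F(K-1)\le mF(K).
$$
- *At least two sets are full.* Then every set has load at most $K-1$. By (iv) for $K-1$, each needs at most $D(K-1)\le2F(K-1)\le F(K)$ cranes.

This completes the induction. □

### Proof of Proposition 3

All vessels together with the whole horizon form a subplan of load at most $K$. By Proposition 2(ii), it has a service with $F(K)$ cranes. The service satisfies (3). Since $q_i(t)\le|G_i(t)|\le\bar k_i$, condition (2) follows from (1). The statements about changes are part of the definition of a service. □

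### Proof of Proposition 4

*Balancing.* Consider the $k$ vessels of Step 1 in one call. Each has at least one crane in every period of $U$, so $k\le K'$. Their balanced numbers have four properties.

First, $q_i'(t)$ is the floor or the ceiling of the average of $q_i$ over $U$. It therefore lies between $\underline k_i$ and $\bar k_i$.

Second, the runs cover the cycle evenly, so the totals $\sum_iq'_i(t)$ of any two periods differ by at most one. Their average equals that of the original totals, which is at most the integer $\min(\kappa k,K')$. Hence

$$
\sum_{j=1}^kq'_{i_j}(t)\le\min(\kappa k,K')\qquad\text{for all }t\in U. \tag{A.3}
$$

Third, $\sum_{t\in U}q'_i(t)^\lambda\ge\sum_{t\in U}q_i(t)^\lambda$. Indeed, if two terms of an integer sequence differ by at least two, moving one unit from the larger to the smaller does not decrease the sum of the $\lambda$th powers, by concavity. Repeating this step turns $q_i$ into a rearrangement of $q'_i$.

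Fourth, the vector $(q'_{i_1}(t),\dots,q'_{i_k}(t))$ changes inside $U$ only where a run ends. This happens at most $k\le K$ times.

*Feasibility.* We show by induction on $e$ that a call serves all vessels of $A$ on $U$, respects (3), and uses at most $N_e(K')$ cranes. If $e=1$, then $U$ is an elementary interval. Every vessel of $A$ is then present throughout $U$, so the sets $A_j$ are empty.

If $e>1$, each $A_j$ has load at most $K'-k$ on $U$. The calls of Step 3 therefore have valid inputs, and by induction their groups fit into ranges of $n=N_{e-1}(K'-k)$ cranes.

In both cases Step 4 respects the order of the vessels. By (A.3), it uses at most

$$
\min(\kappa k,K')+(k+1)N_{e-1}(K'-k)
$$

cranes. This is at most $N_e(K')$, by (5) if $k\ge1$ and by Proposition 1 if $k=0$.

Call $U$ an *own block* of vessel $i$ if $i$ is balanced in a call on $U$. The own blocks partition $I_i$. On each of them the vessel respects its crane limits and receives at least as much work as in the plan. Thus (2) holds.

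*Number of changes.* Call a block *partial* for $i$ if it meets $I_i$ but is not contained in it. Each level has at most two partial blocks. An own block below level $d$ is a child of a partial block, so each such level has at most $2b$ own blocks. On level $d$, every block except possibly the last consists of $b^{d-1}$ elementary intervals. This level therefore has at most $\Delta/b^{d-1}+1\le2b$ own blocks. In total, vessel $i$ has at most $2bd$ own blocks and $2d$ partial blocks. It takes part in at most one call on each of these, and in no other call.

A change of vessel $i$ can occur between two of its own blocks. Inside an own block, the size and position of its group are determined by the balanced vectors of the call on that block and of the enclosing calls. Any other change therefore requires one of these vectors to change. By the fourth property of balancing, the total number of changes is at most

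$$
2bd+K(2bd+2d)\le2d(K+1)(b+1). \qquad\square
$$

### Proof of Proposition 5

We use induction on $d$ and allow early departures throughout. In the base case $N_{d-1}(K-k)=0$, so $N_d(K)=\sum_ig_i$. The $k\le K$ vessels need this many cranes in the same period, and all claims follow. Consider the recursive case.

*The plan.* The load is at most $k+(K-k)=K$ in the first phase of a round, and it is $\sum_ig_i\le K$ in the second. The workloads are met by (7) and by induction. The crane numbers of the long vessels change only when a first phase begins or ends. These boundaries are events, because $P'$ has a vessel that stays for its whole horizon.

By induction, the number of distinct berths is at most $k+(k+1)N_{d-1}(K-k)\le N_d(K)$. Let $V'$ be the number of vessels of $P'$, so that $1\le V'\le K(2K^2(r+1))^{d-2}$. Since $k\le K-1$, the number of vessels is

$$
k+p(k+1)V'\le\bigl(K+2K(K-1)(r+1)\bigr)V'\le2K^2(r+1)V',
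$$

as required.

*The lower bound.* Take an $N$-schedule with at most $r$ changes per vessel. If a long vessel leaves early, regard its group as empty from then on. With this convention, its group changes at most $r+1$ times over the horizon. Hence at most $k(r+1)=p/2$ rounds contain two consecutive periods in which some long vessel has different groups.

Call a round *deficient* for the $i$th long vessel if that vessel has fewer than $g_i$ cranes throughout the round. Let $s$ be the number of such rounds, and write $g=g_i\le K$. The vessel never has more than $g$ cranes. Compared with having $g$ cranes throughout the horizon, it loses at least $2K^3h\bigl(g^\lambda-(g-1)^\lambda\bigr)$ units of work in each deficient round. By (7),

$$
s\cdot2K^3h\bigl(g^\lambda-(g-1)^\lambda\bigr)\le ph\,(g^\lambda-1).
$$

Concavity gives $g^\lambda-1\le\lambda(g-1)$ and $g^\lambda-(g-1)^\lambda\ge\lambda g^{\lambda-1}\ge\lambda/g$. Therefore

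$$
s\le\frac{p\,g(g-1)}{2K^3}<\frac{p}{2K}.
$$

It follows that fewer than $p/2$ rounds are deficient for some long vessel.

Some round is thus of neither kind. In that round, the $i$th long vessel holds a fixed group of exactly $g_i$ cranes, for every $i$. These groups divide the remaining cranes into $k+1$ fixed ranges. By (3), the copy of $P'$ carried out in a given zone during this round uses only cranes of the corresponding range. After renumbering, these cranes form a schedule for $P'$ with at most $r$ changes per vessel, possibly with early departures. By induction, each range contains at least $N_{d-1}(K-k)$ cranes. Hence

$$
N\ge\sum_{i=1}^kg_i+(k+1)N_{d-1}(K-k)=N_d(K). \qquad\square
$$

### Proof of Proposition 6

Let $N\ge F(K)$. Any feasible time-variant solution with $K$ cranes gives a $K$-plan. By Proposition 3, the same berths and stays can be served by $N$ cranes with at most one change per vessel, all at events. The berthing cost is unchanged, so $Z_r(N)\le Z(K)$.

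Now let $N<F(K)=N_K(K)$, and take the plan $P(K,K)$ for the given $r$. Let the desired position, arrival time and due time of each vessel be its berth, first period and last period in this plan. Let all three cost coefficients be positive. The plan itself shows that $Z(K)=0$.

In any solution of zero berthing cost, every vessel berths at its desired position at its arrival time and leaves no later than in the plan. By Proposition 5, such a solution with at most $r$ changes per vessel needs at least $N_K(K)>N$ cranes. Hence $Z_r(N)>0$. □
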